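# The Possible Phase Diagrams of Rumor Source Detection on Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Independent Cascade Model, a rumor starts at a uniformly random vertex, and every newly informed vertex has one chance to inform each neighbor, succeeding with probability $p$. An observer sees only the vertices that are active after $t$ steps and has to name the source. Berenbrink, Hahn-Klimroth, Kaaser, Krieg and Rau proved that on the $d$-regular tree the success probability stays positive as $t\to\infty$ exactly when $(d-1)p>1$. They asked whether similar results hold on networks with cycles.

We determine all phase diagrams that occur on networks of maximum degree at most $d$, for every $d\ge3$. Here a network is a local limit of finite graphs. The sets of parameters $p$ at which detection is possible are precisely the countable unions of closed subsets of $(1/(d-1),1)$. In particular, detectability need not be monotone in $p$. For example, we construct a network of maximum degree three on which the rumor survives for every $p\in(1/2,1)$, while its source is detectable at such a $p$ if and only if $p$ is rational.

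## 1 Introduction

A rumor or an infection starts at one vertex of a network and spreads for a long time. We see who is passing it on at present, but not who has heard it before. Can we tell where it began?

Berenbrink, Hahn-Klimroth, Kaaser, Krieg and Rau [7] studied this question for the Independent Cascade Model [14]. On the $d$-regular tree they found a single threshold for detection with positive probability. If $(d-1)p\le1$, the rumor dies out. If $(d-1)p>1$, a simple estimator finds the source with constant probability, and this probability tends to one as $(d-1)p$ grows. They obtained the same picture for Poisson Galton–Watson trees, and asked for information-theoretic results on networks with cycles.

Trees suggest two general principles. The first is that a rumor which survives can be traced. The second, weaker one is that each network has a detection threshold: if the source can be found at $p$, it can be found at every larger parameter.

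We show that both principles fail, and we determine exactly what remains true. For networks of maximum degree at most $d$, the set of detectable parameters obeys two elementary constraints. It lies in $(1/(d-1),1)$, and it is an $F_\sigma$ set, that is, a countable union of closed sets. Our main result is that there are no other constraints. Detection may be possible for weak rumors and impossible for strong ones. It may be possible at a single value of $p$, or exactly on a Cantor set. All of this happens on networks where the rumor survives throughout the range $(d-1)p>1$, and where most vertices see a regular tree up to any prescribed distance.

Our networks are built for this purpose, as a hierarchy of stages. Each stage joins many copies of the previous graph. The position of the source is encoded in the times at which the rumor reaches certain terminal vertices. Transmission times are random, so the main difficulty is to pass this information through infinitely many stages, and to make it readable from the active vertices at every late time. We also make each stage erase part of the information when $p$ lies in a prescribed interval. For this we let the message race against a signal that is blind to the message. Both get faster as $p$ grows, but the winner changes twice.

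**Related Work.** The rigorous study of source detection began with Shah and Zaman [19], who considered the SI model on trees. Zhu and Ying [21] treat the Independent Cascade Model on trees and Erdős–Rényi graphs when all informed vertices are observed. The closest work to ours is [7], whose observation model we use. Recent contributions include an embedding-based estimator [13] and source localization for random walks [12]; see [20] for a survey.

Limits of detection on finite graphs with cycles have been studied by simulation, message passing and mean-field arguments [5, 11, 15, 18]. On a finite graph, a larger $p$ can hurt simply because the outbreak saturates sooner. We exclude this effect by letting the size of the graph tend to infinity before $t$ does. We know of no earlier example of non-monotone detectability in this limit.

Non-monotone phase diagrams were constructed for the hard-core and Widom–Rowlinson models by Brightwell, Häggström and Winkler [10]. Angel and Hutchcroft [4] use hierarchical graphs for counterexamples in percolation. Among our tools, the sprinkling argument is due to [1, 3], the second moment argument on trees follows Lyons [16], and building thresholds from unreliable connections goes back to Moore and Shannon [17].

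## 2 Model and Results

Let $G$ be a finite graph and $p\in(0,1)$. The source $\omega$ is a uniformly random vertex, active at time $0$. An active vertex activates each uninformed neighbor with probability $p$ and then stays inactive forever. Every edge is tried at most once. We may therefore declare edges *open* independently with probability $p$, and the active set $X_t$ consists of the vertices at open distance exactly $t$ from $\omega$.

An observer who knows $G$, $p$, $t$ and $X_t$ does best by maximum likelihood, and then succeeds with probability
$$\pi(G,t,p)=\frac1{|G|}\sum_X\max_v\mathbb P(X_t=X\mid\omega=v).$$

A *network* is a sequence $\mathcal G=(G_k)$ of finite connected graphs of bounded degree, with $|G_k|\to\infty$, that converges locally [6]. This means that for every radius, the law of the ball around a uniformly random vertex converges. The limit is an infinite random rooted graph, whose root plays the role of a uniform source. For instance, $d$-regular graphs of growing girth converge to the $d$-regular tree.

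We put $\pi_t(p)=\lim_k\pi(G_k,t,p)$, and show below that the limit exists. *Weak detection* is possible on the set
$$D(\mathcal G)=\{p\in(0,1):\ \liminf_{t\to\infty}\pi_t(p)>0\}.$$
The rumor *survives* at $p$ if $\lim_t\lim_k\mathbb P(X_t\ne\emptyset)>0$. Throughout, $d\ge3$, $b=d-1$ and $J=(1/b,1)$.

Our first theorem records the elementary constraints. It also shows that the single threshold of [7] persists on all acyclic networks.

**Theorem 2.1 (Constraints).** *Let $\mathcal G$ be a network of maximum degree at most $d$.*

- *$D(\mathcal G)$ is an $F_\sigma$ subset of $J$.*
- *If the limit of $\mathcal G$ is almost surely a tree, then $D(\mathcal G)$ is the set of $p$ at which the rumor survives. In particular, it is empty or an interval with right endpoint $1$.*

The main theorem is the converse of the first statement.

**Theorem 2.2 (Every phase diagram occurs).** *For every $d\ge3$ and every $F_\sigma$ set $S\subseteq J$, there is a network of maximum degree at most $d$ with the following properties.*

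- *(i) The rumor survives at every $p\in J$.*
- *(ii) If $p\in S$, weak detection is possible, even by an estimator that is not told $t$.*
- *(iii) If $p\notin S$, then $\pi_t(p)\to0$ as $t\to\infty$.*

*Given $\ell$ and $\varepsilon>0$, the network can be chosen so that the ball of radius $\ell$ around the root is that of the $d$-regular tree with probability at least $1-\varepsilon$.*

In case (iii), no list of bounded size contains the source with non-vanishing probability, since one could guess uniformly from the list. Hence the source cannot be located within bounded distance either.

The success probability in (ii) depends on $p$ and may be small. With a larger degree bound, the contrast can be made almost complete.

**Theorem 2.3 (Almost all or nothing).** *Let $\varepsilon\in(0,1)$ and let $S\subset(\varepsilon,1)$ be compact. There is a network of bounded degree on which the rumor survives at every $p\in(\varepsilon,1)$, and*

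- *$\liminf_t\pi_t(p)\ge1-\varepsilon$ for $p\in S$,*
- *$\pi_t(p)\to0$ for $p\in(\varepsilon,1)\setminus S$.*

## 3 Proofs

We first prove Theorem 2.1. We then state three percolation lemmas, describe the construction and analyze one of its stages. Theorems 2.2 and 2.3 follow from this analysis. The percolation lemmas are proved in the appendix.

### 3.1 Proof of Theorem 2.1

Write $P_v(X)=\mathbb P(X_t=X\mid\omega=v)$. The empty set contributes at most $1/|G|$ to $\pi(G,t,p)$. The remaining terms equal the average over $v$ of
$$\sum_{X\neq\emptyset:\ P_v(X)>0}P_v(X)\,\frac{\max_wP_w(X)}{\sum_wP_w(X)}.$$
This expression is continuous in $p\in(0,1)$ and depends only on the ball of radius $3t$ around $v$. There are finitely many such balls, so $\pi_t$ exists and is continuous. Consequently
$$D(\mathcal G)=\bigcup_{n\ge1}\bigcap_{t\ge n}\{p:\pi_t(p)\ge1/n\}$$
is an $F_\sigma$ set. If $bp\le1$, the cascade is dominated by a branching process that dies out, so $\pi_t(p)\to0$.

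Now let the limit be a tree. Survival is clearly necessary for detection. Suppose that the rumor survives, and fix a rooted tree on which it does so with positive probability.

Some vertex of this tree has two branches in each of which survival has positive probability. Otherwise survival would almost surely require one fixed ray to be open, which has probability zero. In a local limit of finite graphs, a property that holds at some vertex with positive probability holds at the root with positive probability [2, Lemma 2.3]. Branches are independent, so with positive probability two branches at the source survive forever.

If two branches are active at time $t$ and the ball of radius $3t$ is a tree, then $\omega$ is the unique vertex minimizing the largest distance to $X_t$. This is the closest candidate of [7]. Finally, survival is monotone in $p$. ∎

### 3.2 Building blocks

Fix $\delta>0$ and put $J_\delta=[1/b+\delta,\,1-\delta]$. The constants $c,C,\kappa>0$ depend only on $d$ and $\delta$, and $c,C$ may change from line to line. All estimates are uniform in $p\in J_\delta$. The graphs do not depend on $p$.

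A leaf of a rooted tree is *live* if its path to the root is open.

**Lemma 3.1 (Trees).** *For large $h$, the complete $b$-ary tree of depth $h$ has a live leaf with probability at least $\kappa$. Given this event, it has at least $e^{\kappa h}$ live leaves with probability at least $1-e^{-\kappa h}$.*

Next we simulate an arbitrary graph with reliable edges by a graph of maximum degree $d$.

For large $K$, the appendix provides a *cell*. This is a graph on at most $K$ vertices, of maximum degree $d$ and diameter $\Delta\le C\ln K$. It has two disjoint, equally long lists of degree-one vertices, its *left* and *right stubs*. We *link* two cells by matching a list of one to a list of the other, in order. A *chain* is a sequence of cells, each with its right list linked to the left list of the next. Put $R=Kd^{\Delta}\le K^C$.

Let $\Gamma$ be a connected graph, called a *plan*. Its *realization* is built as follows.

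- A vertex of $\Gamma$ becomes a *junction*. Take the smallest complete binary tree that has at least as many leaves as the vertex has edges. Replace its vertices by cells and its edges by chains of $R$ cells. Both chains below a cell are linked to its right list, and the chain above it to its left list. The leaf cells are the *slots*. The first left stub of the root cell is the *pin*, which has degree one.
- An edge of $\Gamma$ becomes a *cable*, which is a chain of $RK^5$ cells. Each end is linked to the right list of a slot of the corresponding junction, with at most one cable per slot.

The realization has maximum degree $d$ and at most $K^C|E(\Gamma)|$ vertices. A path *crosses* a chain if it runs inside the chain from one end cell to the other.

**Lemma 3.2 (Realizations).** *Let $s$ be large and $K=s^3$. There is $\tau=\tau(p,K)\in[K^2,K^C]$ with the following property. For every plan with between $1$ and $4^s$ edges, with probability at least $1-2^{-s}$, the realization has an open component $\mathcal B$ meeting every junction, and:*

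- *(a) every open crossing of a cable has length at least $0.999\,\tau$;*
- *(b) vertices of $\mathcal B$ in junctions at distance $n$ in $\Gamma$ have open distance at most $(1.001\,n+0.001)\tau$;*
- *(c) no other open component crosses a cable.*

*Moreover, (d) for every path in $\Gamma$, the pins of its ends are joined inside its junctions and cables with probability at least $K^{-C}$.*

The last building block will let the observer measure elapsed time exactly.

**Lemma 3.3 (Timers).** *For large $L$ there is a connected graph of maximum degree $d$, with at most $L^2$ vertices and a start vertex of degree one, that has the following property. The last time $\zeta$ at which a cascade from the start vertex is active satisfies*
$$\mathbb P(\zeta=n)\ge\exp\bigl(-(\ln L)^C\bigr)\qquad\text{for all }0\le n\le L.$$

### 3.3 The construction

Let $s_j=2^{j!}$ and $h_j=s_{j-2}$. For every fixed $C$ and large $j$,
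$$s_j^C\le s_{j+1},\qquad(\ln s_{j+2})^C=o(h_j),\qquad h_{j-1}=o(h_j).\tag{1}$$
We build connected graphs $Q_j$, for $j\ge j_0$, with distinguished degree-one vertices called *terminals*. We maintain the condition
$$|Q_j|\ge2^{s_{j-1}},\qquad 1\le\#\{\text{terminals of }Q_j\}\le d^{2h_{j-1}}.\tag{2}$$
The initial graph $Q_{j_0}$ will be specified later.

*Stage $j$* turns $Q_j$ into $Q_{j+1}$. It has a parameter $\delta=\delta_j$, and it may *carry* an interval $[\alpha,\beta]$ with $[\alpha-2\delta,\beta+2\delta]\subset J$. Write $s=s_j$, $h=h_j$ and $K=s^3$.

**Copies and trees.** Take copies $Q^a$ of $Q_j$ for all $a\in\{0,1\}^s$. Make every terminal the root of a complete $b$-ary tree of depth $h$. We index the leaves belonging to one copy by $r$, in the same way for all copies, and write $v(r)$ for the terminal above $r$.

**Displays.** Join every such leaf by an edge to the root of a further $b$-ary tree of depth $h$. Make each leaf of this second tree the start vertex of two timers with $L=2s_{j+2}$. The second tree together with its timers is a *display*.

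**The plan.** The plan has *entries* $e_{a,r}$, *hubs* $H_a$, *collectors* $c_r$, and two vertices $z,z'$. For $1\le i\le s$ it has vertices $\nu_{i,0},\nu_{i,1}$ and an *output* $o_i$. For all $a,r,i$ it contains the edges
$$e_{a,r}c_r,\qquad e_{a,r}H_a,\qquad H_az,\qquad zz',\qquad H_a\nu_{i,a_i},$$
and a *slow path* of four edges from $\nu_{i,1}$ to $o_i$. Each $c_r$ receives one pendant neighbor $c_r'$, and each $o_i$ receives $b^h$ pendant neighbors. The pins of these pendant neighbors are the terminals of $Q_{j+1}$.

We add the realization of the plan, identifying the pin of $e_{a,r}$ with leaf $r$ of copy $a$.

**Gates.** A *gate of threshold $\gamma$* between two vertices $u,w$ of the plan consists of $\lceil\gamma^{-h}\rceil$ pairs of further pendant vertices of the plan. In each pair, one vertex is adjacent to $u$ and the other to $w$. In the realization, we join their pins by an ordinary path of $h$ edges.

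If the stage carries $[\alpha,\beta]$, then for every $i$ we add

- a *clock gate* of threshold $\alpha-\delta$ between $z'$ and $o_i$,
- a *fast gate* of threshold $\beta+\delta$ between $\nu_{i,1}$ and $o_i$.

The stage is *erasing* at $p$ if $p\in[\alpha,\beta]$. It is *transparent* at $p$ if $p\notin[\alpha-2\delta,\beta+2\delta]$, or if it carries no interval.

**Symmetry.** Slots and directions of cables are chosen in the same way for all $a$ and $r$. At $c_r$ and at $z$, the cables indexed by $a$ occupy the $2^s$ slots below one child of the root, in binary order.

**Sizes.** By (1) and (2), the plan has at most $2^sb^he^{o(h)}\le4^s$ edges. The stage adds at most $2^sb^{2h}e^{o(h)}\le2^sd^{2h}$ vertices and creates at most $b^he^{o(h)}\le d^{2h}$ terminals. So (2) is maintained, and the added vertices form at most a $1/s_j$ fraction of $Q_{j+1}$. The added vertices and the old terminals have degree at most $d$. For a uniform vertex $\omega$ of $Q_k$, with $k\ge j$,
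$$\mathbb P(\omega\text{ lies in a copy of }Q_j)\ge1-\sum_{i\ge j}1/s_i.\tag{3}$$
Copies of $Q_j$ are attached only at their terminals, which form a vanishing fraction of $Q_j$. By (3), the laws of balls of any fixed radius therefore form a Cauchy sequence. Thus $(Q_k)$ is a network.

For fixed $\delta$, all estimates about a single stage, here and in Section 3.4, hold for $j\ge j(\delta)$. They include $10\tau\le s_{j+1}/2$. We let $\delta_j$ decrease to $0$ so slowly, and take $j_0$ so large, that $j\ge j(\delta_j)$ for all $j\ge j_0$.

### 3.4 Analysis of one stage

Let $p\in J_{\delta_j}$. We work in $Q_k$ with $k\ge j+2$. Suppose that $\omega$ lies in the copy $Q^a$ of $Q_j$, inside a copy $Q'$ of $Q_{j+1}$.

For a terminal $v$ of $Q^a$, let $T(v)$ be its open distance from $\omega$ inside $Q^a$. Let $M$ be the largest finite value of $T$, with $M=0$ if there is none. We use three terms.

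- The copy $Q^a$ is *punctual* if $M\le s_j$.
- A terminal $v$ is *heard* if $T(v)<\infty$ and the tree attached to $v$ has a live leaf.
- The *signal* of $Q^a$ is the set $A$ of heard terminals, together with the differences $T(v)-T(v')$ for $v,v'\in A$.

The same definitions apply to $Q'$, for which we write $T'$ and $M'$.

Call a gate *open* if one of its paths is open and has both end pins in $\mathcal B$, and *closed* otherwise. Call the stage *regular* in $Q'$ if Lemma 3.2(a)–(c) hold, every gate with $\gamma\le p-\delta$ is open, and every gate with $\gamma\ge p+\delta$ is closed.

Regularity is independent of the copies, trees and displays, and it has probability at least $1-s^{-2}$. Indeed, if $\gamma\ge p+\delta$, the expected number of open paths in the gate is at most $2(1-\delta)^h$. If $\gamma\le p-\delta$, consider for each pair the event that its path is open and its two pins are joined across their cables. These events are independent, and by Lemma 3.2(d) their probabilities sum to at least $(1+\delta)^hK^{-2C}$. A union bound and (1) give the claim.

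An index $r$ is *entered* if $T(v(r))<\infty$, leaf $r$ of copy $a$ is live, and the pin of $e_{a,r}$ lies in $\mathcal B$. If some index is entered, let $\rho$ denote distance in the plan from the set $\{e_{a,r}:r\text{ entered}\}$, where an open gate counts as a connection of length two. Its values are as follows.

| Junction | $\rho$ |
|---|---|
| $H_a$, and $c_r$ for entered $r$ | 1 |
| $z$ and $\nu_{i,a_i}$ | 2 |
| $z'$, all other hubs and collectors | 3 |
| $\nu_{i,1-a_i}$ | 4 |

The race takes place at the outputs:
$$\begin{array}{l|cc}
\rho(o_i)&a_i=1&a_i=0\\\hline
\text{no gate open}&6&8\\
\text{only the clock gate open}&5&5\\
\text{both gates open}&4&5
\end{array}\tag{4}$$
For a terminal $y$ of $Q'$, let $\rho(y)$ be the value at its junction. Whatever the states of the gates, $\rho(y)\le9$.

**Lemma 3.4 (Timing).** *Suppose that the stage is regular.*

- *(a) If no index is entered, all $T'(y)$ are infinite. Otherwise $T'(y)<\infty$ exactly when $y\in\mathcal B$. In both cases $M'\le M+10\tau$.*
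- *(b) If some index is entered and $Q^a$ is punctual, then $|T'(y)-\rho(y)\tau|\le\tau/10$ for all terminals $y\in\mathcal B$. Every shortest open path from $\omega$ to $y$ in $Q'$ makes exactly $\rho(y)$ cable crossings.*

*Proof.* A self-avoiding open path from $\omega$ to a terminal of $Q'$ leaves $Q^a$, descends a tree, passes a pin and crosses a cable. By Lemma 3.2(c), the corresponding index is entered and the terminal lies in $\mathcal B$. Part (a) and the upper bound in (b) now follow from Lemma 3.2(b), since $s+2h=o(\tau)$.

For the lower bound, we claim that the path makes at least $\rho(y)$ crossings. It can pass from one side of a gate to the other only if the gate is open. It may also move between entries through the trees and copies, but this gains nothing. Indeed, a crossing that leaves an entry is either the first one, which starts at an entered index, or at least the third. All neighbors of entries have $\rho\le3$. This proves the claim.

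Lemma 3.2(a) now gives the lower bound. It also shows that a path with one more crossing is longer than the upper bound. ∎

The next lemma shows that a stage relays the signal exactly, despite the random delays.

**Lemma 3.5 (Relay).** *Condition on $\omega$, on the edges of $Q^a$ and on $A$. Suppose that $Q^a$ is punctual and $A\ne\emptyset$. With probability at least $1-1/s$:*

- *$Q'$ is punctual and has a heard terminal;*
- *a fixed rule recovers the signal of $Q^a$ from the signal of $Q'$;*
- *if the stage is transparent at $p$, the rule also recovers $a$.*

*Proof.* Let $U_r$ consist of the junctions $e_{a,r},c_r,c'_r$ and all cables incident with them. These graphs are isomorphic and edge-disjoint. Let $D_r$ be the open distance in $U_r$ from the pin of $e_{a,r}$ to the pin $y_r$ of $c'_r$.

Call $r$ *useful* if $D_r\le3\tau$ and the tree attached to $y_r$ in stage $j+1$ has a live leaf. These events are independent for different $r$, and independent of the trees of stage $j$. By Lemma 3.2(d), $D_r$ is finite with probability at least $K^{-C}$. If it is finite and Lemma 3.2(a)–(c) hold, a shortest path between the two pins has length below $2.1\tau$. It then makes only two crossings and lies in $U_r$. So $r$ is useful with probability at least $\kappa(K^{-C}-2^{-s})=e^{-o(h)}$.

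There are $e^{o(h)}$ terminals in $A$, and $\tau=e^{o(h)}$. Lemma 3.1 and the Chernoff and Hoeffding bounds therefore give the following, outside an event of probability $e^{-ch}$. Below every $v\in A$ there are at least $e^{\kappa h/2}$ useful live leaves. The average of their values $D_r$ is within $1/5$ of the common mean $\mathbb E[D_r\mid D_r\le3\tau]$.

Assume this and regularity. By Lemma 3.4(a), $Q'$ is punctual. By Lemma 3.4(b), the useful live leaves below $A$ are exactly those $r$ for which $y_r$ is heard at a time within $\tau/10$ of $2\tau$. For these,
$$T'(y_r)=T(v(r))+h+D_r.$$
Every other heard $y_r$ has $T'(y_r)\ge3.9\tau$.

The rule keeps those heard $y_r$ whose time is within $\tau$ of the earliest one, and groups them by $v(r)$. This identifies $A$. The difference of the average times in two groups is within $2/5$ of the integer $T(v)-T(v')$, so rounding recovers the signal of $Q^a$.

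Finally, consider the $b^h$ terminals next to $o_i$. Independently, each is joined across its cable and has a tree with a live leaf with probability at least $\kappa K^{-C}$. So, outside an event of probability $e^{-ch}$, one of them is heard for every $i$. Its delay after the earliest $y_r$ is within $\tau/5$ of $(\rho(o_i)-1)\tau$. In a transparent stage, $p$ determines whether the first or the last row of (4) applies. In either row, $\rho(o_i)$ determines $a_i$. ∎

The signal consists of past activation times, which the observer does not see. The displays make it visible.

**Lemma 3.6 (Reading).** *Make the assumptions of Lemma 3.5 and let $2s_j\le t\le2s_{j+2}$. With probability at least $1-1/s$, some display of stage $j$ meets $X_t$, and a fixed rule recovers from $X_t$ both the copy $Q^a$ and its signal. The rule does not use $t$.*

*Proof.* Put $g(n)=\mathbb P(\zeta\ge n)$. By Lemma 3.3 and (1), there is $\eta=e^{-o(h)}$ such that the numbers $g(0),\dots,g(L)$ are at least $\eta$ and differ pairwise by at least $\eta$.

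Consider a display attached to a leaf that is activated at time $t_0$. A display is pendant, so $t_0$ does not depend on its edges. All its timers that are ever started are started at time $t_0+h+1$. At time $t$ their *age* is $n=t-t_0-h-1\le L$. Call a timer *running* if it meets $X_t$.

Call the display *legible* if the first timer is running at $e^{\kappa h/2}$ or more of its leaves. Given these leaves, their second timers are running independently with probability $g(n)$. Define the *reading* as the $n'$ for which $g(n')$ is closest to the observed fraction. By Hoeffding's inequality, a display is legible with a wrong reading with probability at most $\exp(-e^{\kappa h/4})$.

By time $t$, no cable of stage $j+2$ has been crossed. So the only displays of stage $j$ that can have been reached are those in the copy of $Q_{j+2}$ containing $\omega$. There are at most $4^{s_{j+1}}$ of them. By (1), all readings are correct outside an event of probability $e^{-h}$.

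A live leaf below $v\in A$ is activated at time $T(v)+h$, so the age of its display is nonnegative. By Lemma 3.1 and $g(n)\ge\eta$, such displays are legible independently with probability at least $c$. Lemma 3.1 then shows that, outside an event of probability $e^{-ch}$, every $v\in A$ has a legible display at one of its live leaves.

Every other leaf can be reached only across a cable, hence not before time $K=s^3$. The rule keeps the displays whose reading is within $s$ of the largest one. Their positions identify $Q^a$ and $A$, and the differences of their readings give the signal. ∎

**Lemma 3.7 (Erasure).** *Suppose that stage $j$ is erasing at $p$, that $t>|Q_{j+1}|$, and that $\omega$ is uniform in $Q_k$. Then*
$$\pi(Q_k,t,p)\le2^{-s}+s^{-2}+\mathbb P(\omega\text{ does not lie in a punctual copy of }Q_j).$$

*Proof.* Condition on $Q'$ and on the position of $\omega$ within its copy of $Q_j$. The index $a$ remains uniform.

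Call the following junctions *private*: the $\nu_{i,0}$ and $\nu_{i,1}$, the inner junctions of the slow paths, and the pendant junctions of the fast gates. Obtain $Q^\circ$ from $Q'$ by deleting the private junctions, the cables between two private junctions, and the paths of the fast gates. Cables with one private end remain as dead ends.

For every $x\in\{0,1\}^s$, the map $a\mapsto a\oplus x$ extends to an automorphism of $Q^\circ$. It permutes the copies along with their trees, displays, entries, hubs and incident cables. Inside $c_r$ and $z$, it swaps the two subtrees below each cell at the depths selected by $x$. This preserves edges because both subtrees are linked to the same stubs. Everything else is fixed pointwise, including the terminals' junctions and cables.

Let $T^\circ(y)$ be the open distance from $\omega$ to the terminal $y$ in $Q^\circ$. Let $Y$ consist of

- the vector $T^\circ$,
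- the states of the edges in the terminals' junctions and cables,
- the states of all edges outside $Q'$.

By the symmetry, $Y$ is independent of $a$. So an estimator based on $Y$ succeeds with probability at most $2^{-s}$. It remains to show that $X_t$ equals a fixed function of $Y$ whenever the stage is regular and $Q^a$ is punctual.

We first show that $T^\circ=T'$. This is clear if no index is entered. Otherwise the middle row of (4) applies. A path that visits some $\nu_{i,0}$ or $\nu_{i,1}$ needs at least five crossings in total to go on to a collector, and at least six to go on to an output. Both exceed the corresponding values of $\rho$. Without such a visit, the other private junctions are accessible only through an output. Reaching them takes at least six crossings, while $\rho(y)\le6$ for all terminals. By Lemma 3.4(b), shortest open paths to terminals thus avoid the private junctions and lie in $Q^\circ$.

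If all $T'(y)$ are infinite, then $X_t=\emptyset$. Otherwise, consider a shortest open path from $\omega$ that leaves $Q'$ and re-enters it at a terminal $y$. It has crossed a cable of stage $j+1$, so its length exceeds $s_{j+1}\ge M'$. Hence $T'(y)=\infty$ and $y\notin\mathcal B$. By Lemma 3.2(c), the rest of the path is trapped in the junction and cable of $y$.

Therefore $Y$ determines all activation times outside $Q'$ and in these trapped components. Every other vertex of $Q'$ that is ever activated is joined to $\omega$ inside $Q'$, and so is activated before time $t$. Thus $Y$ determines $X_t$. ∎

### 3.5 Proof of Theorem 2.2

Take a connected $d$-regular graph of girth greater than $2\ell+1$ with at least $2^{s_{j_0-1}}$ vertices. Subdivide one edge and attach a terminal to the new vertex. This is $Q_{j_0}$. For large $j_0$, (3) gives the assertion about balls of radius $\ell$.

Write $S=\bigcup_nF_n$ with increasing compact sets $F_n$. Split every component of the open set $J\setminus F_n$ into closed intervals that accumulate only at its endpoints. Enlarge these intervals slightly on both sides within the component, so that each point lies in at most three enlarged intervals for this $n$.

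Over all $n$ we obtain countably many intervals, counted with multiplicity. Assign them to distinct stages, choosing each stage $j$ so late that the closed $2\delta_j$-neighborhood of the interval lies in its enlargement. The other stages carry no interval. Then:

- For $p\in S$, all but finitely many stages are transparent, because $p\in F_n$ for all large $n$.
- For $p\in J\setminus S$, infinitely many stages are erasing, because $p$ lies in no $F_n$.

**Proof of Theorem 2.2 (i).** Fix $p\in J$ and choose $j_1$ with $p\in J_{\delta_{j_1}}$. Consider the event that $\omega$ is the first terminal of a copy of $Q_{j_1}$, that its edge in this copy is closed, and that its tree has a live leaf. By (3), this event has probability bounded below independently of $k$. On it, the copy is punctual and has a heard terminal.

Apply Lemma 3.5 successively for $j=j_1,j_1+1,\dots,k-2$. Since $\prod_j(1-1/s_j)>0$, there is an event $\mathcal E$ of probability at least $c(p)>0$ on which the initial event and all conclusions of that lemma hold. On $\mathcal E$ the rumor crosses a cable in each of these stages. The cable lengths tend to infinity, so the rumor survives. ∎

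**Proof of Theorem 2.2 (ii).** Let $p\in S$, and take $j_1$ so large that all stages $j\ge j_1$ are also transparent. On $\mathcal E$, the source's copy of $Q_j$ and its signal determine $\omega$. To find it, apply the rules of Lemma 3.5 down to the copy of $Q_{j_1}$, and output the first terminal of that copy.

The estimator finds the highest stage $j'$ that contains an active vertex. It applies the rule of Lemma 3.6 for stage $j'-1$, and then descends as just described.

Let $2s_j\le t<2s_{j+1}$ with $j>j_1$, and let $k\ge j+3$. Lemma 3.6 applies to both stages $j-1$ and $j$. Suppose that $\mathcal E$ and both of its conclusions hold. Then $j'\ge j$, since a display of stage $j$ is active. Also $j'\le j+1$, since no cable of stage $j+1$ has been crossed. So the estimator uses stage $j-1$ or stage $j$, and it is correct in either case. Its success probability is at least
$$c(p)-1/s_{j-1}-1/s_j,$$
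which tends to $c(p)$ as $t\to\infty$. ∎

**Proof of Theorem 2.2 (iii).** For $p\le1/b$ the rumor dies out. Let $p\in J\setminus S$, and let $j_1$ be large. With probability at least $1-2\sum_{i\ge j_1}1/s_i$, the source lies in a copy of $Q_{j_1}$ and all later stages around this copy are regular.

On this event, Lemma 3.4(a) bounds the largest finite terminal time in the source's copy of $Q_j$ by
$$|Q_{j_1}|+\sum_{i=j_1+1}^{j}s_i/2.$$
For large $j$ this is at most $s_j$, so the copy is punctual. Applying Lemma 3.7 at arbitrarily late erasing stages gives
$$\limsup_{t\to\infty}\pi_t(p)\le2\sum_{i\ge j_1}1/s_i.$$
Now let $j_1\to\infty$. ∎

### 3.6 Proof of Theorem 2.3

Choose $d\ge3$ with $1/(d-1)\le\varepsilon$. Build the stages with this $d$, taking $F_n=S$ for every $n$. Then every stage is transparent at every $p\in S$. Take $j_0$ so large that $S\subset J_{\delta_{j_0}}$.

We change only the initial graph. Let $m=s_{j_0-1}$. The graph $Q_{j_0}$ has a vertex for each word $x\in\{0,1\}^m$, and vertices $w_{i,\sigma,n}$ for $1\le i,n\le m$ and $\sigma\in\{0,1\}$. Join $x$ to every $w_{i,x_i,n}$, and attach a terminal to each $w_{i,\sigma,n}$. Condition (2) holds. The resulting network has bounded degree, and Section 3.4 makes no use of the degrees inside $Q_{j_0}$.

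Every path in $Q_{j_0}$ has at most $4m^2+2\le s_{j_0}$ edges, so the source's copy is always punctual. If $\omega$ is a word $x$, all terminal times are at least $2$, and equality is possible only at the terminals of the vertices $w_{i,x_i,n}$.

For $p\in S$, these terminals are heard at time $2$ independently, each with probability at least some $q>0$ that depends only on $d$ and $S$. So with probability at least $1-m(1-q)^m$, the earliest heard terminals spell out $x$.

Use this rule in place of the last step of the descent in Theorem 2.2(ii). We obtain
$$\liminf_{t\to\infty}\pi_t(p)\ge1-4m^22^{-m}-m(1-q)^m-2\sum_{j\ge j_0}1/s_j,$$
which is at least $1-\varepsilon$ for large $j_0$. Survival, and failure outside $S$, follow for all $p\in J\supseteq(\varepsilon,1)$ exactly as before. ∎

## 4 Conclusion

On acyclic networks of bounded degree, a rumor's source is weakly detectable exactly when the rumor survives. Once cycles are allowed, the detectable parameters on networks of maximum degree at most $d$ can form any $F_\sigma$ subset of $(1/(d-1),1)$, and no other set. A general threshold theorem therefore needs more than bounded degrees, a uniform source and tree-like neighborhoods at most vertices.

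Our networks are highly inhomogeneous, and the erasure argument uses that only active vertices are observed. We do not settle whether detectability is monotone in $p$ on vertex-transitive graphs, on the networks of bounded tree-width suggested in [7], or when all informed vertices are visible.

## A Appendix

### A.1 Proof of Lemma 3.1

Let $Z_n$ be a branching process with offspring law $\mathrm{Bin}(b,p)$ and mean $\mu=bp\ge1+b\delta$. Since $\mathbb EZ_n^2\le C\mu^{2n}$, the Paley–Zygmund inequality gives $\mathbb P(Z_n\ge\mu^n/2)\ge c$. This proves the first claim.

The total progeny equals $m$ with probability at most $\mathbb P(\mathrm{Bin}(bm,p)\le m)\le e^{-cm}$. A generation of at most $x$ individuals has no children with probability at least $\delta^{bx}$. Hence
$$\mathbb P(0<Z_n\le x)\le\delta^{-bx}\,\mathbb P(Z_n>0=Z_{n+1})\le C\delta^{-bx}e^{-cn}.$$
Take $n=\lfloor h/2\rfloor$ and $x=c'n$, with $c'$ small enough that this bound is exponentially small. If $Z_n>x$, then with probability at least $1-(1-c)^x$ some individual has at least $\mu^{h-n}/2$ descendants in generation $h$. The second claim follows for small $\kappa$. ∎

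### A.2 Cells

**Lemma A.1.** *For large $K$ there is a cell, as described in Section 3.2, with the following property. Take $n$ cells, each involved in at most three links. With probability at least $1-ne^{-cK}$, one can choose an* anchor *vertex in every cell so that the anchors of any two linked cells are joined by an open path inside these two cells.*

*Proof.* By monotonicity we may assume $p=1/b+\delta$. Put $p_1=1/b+\delta/2$, and choose an integer $q\ge2$ with $bp_1^{1+1/q}>1$. Let $g$ be a large constant, fixed at the end.

Take a $d$-regular graph on $2\lfloor K/4\rfloor$ vertices with girth greater than $2g$ and edge expansion at least a positive constant depending only on $d$. It exists for large $K$: a random regular graph has this girth with probability bounded away from zero [8], and this expansion with probability tending to one [9].

Mark a maximal set of edges at pairwise distance at least $q$, and unmark one if their number is odd. Subdivide each marked edge and attach a stub to the new vertex. Split the stubs into two equal lists. The resulting cell has at most $K$ vertices. Its expansion and its proportion of stubs are bounded below independently of $g$. Expansion gives the diameter bound.

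First open edges with probability $p_1$. Call a vertex a *seed* if its component within its cell has at least $g$ vertices. In the regular graph, each vertex $u$ is the root of a $b$-ary tree of depth $g$. A path of $i$ edges in this tree contains at most $1+i/q$ marked edges. After subdivision it is thus open with probability at least $p_1^{i+1+i/q}$. The weighted count
$$Z=b^{-g}\sum_{x\text{ leaf}}\frac{\mathbf 1\{x\text{ is live}\}}{\mathbb P(x\text{ is live})}$$
satisfies
$$\mathbb EZ=1,\qquad\mathbb EZ^2\le\sum_{i\ge0}b^{-i}p_1^{-i-1-i/q}<\infty.$$
So $u$ is a seed with probability bounded below independently of $g$. Changing one edge changes the number of seeds by at most $2g$. By the bounded differences inequality, a cell has at least $10\theta K$ seeds with probability $1-e^{-cK}$, where $\theta>0$ does not depend on $g$.

Now consider two linked cells. There is $\gamma>0$, independent of $g$, such that every cut with at least $\theta K$ vertices on each side has at least $\gamma K$ edges. Indeed, by expansion a smaller cut leaves all but $O(\gamma K)$ vertices of each cell on one side. If this is the same side for both cells, the other side is too small. If not, almost all link edges are cut, which is too many for small $\gamma$.

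By Menger's theorem, any two disjoint sets of at least $\theta K$ vertices are joined by at least $\gamma K$ edge-disjoint paths. At least half of these have length at most $2d/\gamma$.

Open further edges independently with probability $p_2$, where $(1-p_1)(1-p_2)=1-p$. Two given sets as above stay disconnected with probability at most $\exp(-p_2^{2d/\gamma}\gamma K/2)$. The seeds of the two cells form at most $2K/g$ components from the first round. So there are at most $4^{2K/g}$ pairs of unions of such components. For large $g$, with probability $1-e^{-cK}$, every two disjoint unions with at least $\theta K$ seeds each are joined.

In that case some open component of the pair of cells contains at least $\theta K$ seeds, since otherwise the seeds could be split into two disconnected unions of this size. Fewer than $\theta K$ seeds lie outside this component. A cell has at least $10\theta K$ seeds and at most three links, so one of its seeds lies in all the corresponding components. Choose it as the anchor. ∎

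**Lemma A.2.** *Consider a realization, or a single chain of at least $R$ cells, with $n$ cells in total. With probability at least $1-ne^{-cK}$, anchors exist and their open component $\mathcal B$ has the following properties.*

- *Every open crossing of $R$ consecutive cells of a chain belongs to $\mathcal B$.*
- *Every vertex of $\mathcal B$ is within open distance $W=CRK$ of the anchor of its own cell.*

*Proof.* Fix a run of $R$ consecutive cells of a chain and two vertices $u,u'$ of its first cell. Reveal the run from left to right. Suppose that the edges revealed before a new cell join both $u$ and $u'$ to that cell. With probability at least $p^\Delta\ge d^{-\Delta}$, a shortest path in the cell between two points of arrival is open.

So the probability that $u$ and $u'$ both reach the last cell without being joined, all within the run, is at most $(1-d^{-\Delta})^{R-1}\le2e^{-K}$. Exclude this for all runs and pairs, and assume the conclusion of Lemma A.1. Taking $u'$ to be an anchor, we see that every crossing of a run is joined to an anchor inside the run. This proves the first property.

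Let $v\in\mathcal B$. The cells within $2R+2$ links of the cell of $v$ number $O(R)$, and their links form a tree. Follow an open path from $v$ to the anchor of its cell. If the path leaves these cells, it first crosses a run of $R$ chain cells, where it is joined to an anchor. That anchor is joined to the desired one through the cells in between. In either case, $v$ is joined to its anchor within a set of $O(RK)$ vertices. ∎

### A.3 Proof of Lemma 3.2

Divide a cable into $K^3$ sections of $RK^2$ cells each. Let $\lambda_i$ be the length of a shortest open crossing of section $i$, with $\lambda_i=RK^3$ if there is none. These variables are independent and identically distributed in $[RK^2-1,RK^3]$. Put $\tau=K^3\,\mathbb E\lambda_1\ge RK^5/2$. By Hoeffding's inequality,
$$\mathbb P\Bigl(\Bigl|\sum_i\lambda_i-\tau\Bigr|>\tau/2000\Bigr)\le2e^{-cK}.$$
There are at most $4^sK^C$ cells, and $K=s^3$. So with probability at least $1-2^{-s}$, Lemma A.2 applies and no cable has such a deviation.

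A crossing of a cable contains disjoint crossings of all its sections. This gives (a). Lemma A.2 gives (c).

For (b), the anchors at the two ends of section $i$ are within distance $\lambda_i+2W$, and anchors of linked cells are within distance $2K$. So the anchors of the two slots joined by a cable are within distance $\sum_i\lambda_i+O(RK^4)$. The binary tree of a junction has depth at most $2s+1$, so two vertices of $\mathcal B$ in one junction are within distance $O(RK^2)$. Both error terms are $O(\tau/K)$, and (b) follows.

For (d), apply Lemma A.1 to the junctions and cables of the path. The two root cells are joined with probability at least $1/2$. Hence some fixed pair of their vertices is joined with probability at least $1/(2K^2)$. By Harris's inequality, the pins are joined with probability at least $p^{2\Delta}/(2K^2)\ge K^{-C}$. ∎

### A.4 Proof of Lemma 3.3

Take a chain of $L+1$ cells with $K=\lceil\ln^2L\rceil$, and start at a left stub of the first cell. As in Lemma 3.2(d), the start is joined to the last cell with probability at least $K^{-C}$. The failure probability in Lemma A.2 is much smaller. So with probability at least $K^{-C}/2$, that lemma applies and the start lies in $\mathcal B$.

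On this event the cascade is active at every time $n\le L$. All activations in one cell occur within $2W$ steps of the first, and the first activation times increase strictly along the chain. Hence at most $2W+1$ cells are active at any time, and
$$\mathbb P\bigl(1\le|X_n|\le(2W+1)K\bigr)\ge K^{-C}/2.$$
Given the history up to time $n$, all activation attempts of the next step fail with probability at least $\delta^{d|X_n|}$. Therefore
$$\mathbb P(\zeta=n)\ge\tfrac12K^{-C}\,\delta^{d(2W+1)K}.$$
Both $K$ and $W$ are bounded by powers of $\ln L$, and the lemma follows. ∎
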